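# Anchored Sliding Attains Near-Optimal Oracle Complexity for Stochastic Monotone Problems on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to one logarithmic factor, how many noisy evaluations are needed to find an approximate zero of a monotone Lipschitz vector field on a Hadamard manifold. Let $L$ be the Lipschitz constant, $D$ a bound on the initial distance to a zero, $\sigma^2$ the noise variance, and $-\kappa$ a lower bound on the sectional curvature. We give an explicit method that reaches root-mean-square residual $\epsilon$ with

$$
O\!\left(\frac{LD}{\epsilon}\log(2\chi)+\frac{\sigma^2}{\epsilon^2}\Big(\chi+\log^2\frac{LD}{\epsilon}\Big)\right),
\qquad
\chi=\min\Big\{1+\sqrt\kappa D,\ \frac{LD}{\epsilon}\Big\},
$$

oracle calls. We also prove that the term $\sigma^2\chi/\epsilon^2$ is necessary, even for gradients of geodesically convex functions in dimension two. For bounded curvature, this improves the $O(\epsilon^{-4})$ residual guarantees that follow from existing analyses to $\widetilde O(\epsilon^{-2})$. Over all Hadamard manifolds, the complexity for small $\epsilon$ is $\Theta(LD\sigma^2/\epsilon^3)$. With exact evaluations, $O(LD/\epsilon+\chi\log\chi)$ calls suffice. Negative curvature therefore has a polynomial cost in oracle calls only when there is noise.

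## 1 Introduction

Let $F$ be a monotone, $L$-Lipschitz vector field on a Hadamard manifold $\mathcal M$, that is, a complete, simply connected Riemannian manifold of nonpositive sectional curvature. Starting within distance $D$ of a solution of

$$
F(x^\star)=0,
$$

we look for a point whose residual $\|F(x)\|$ is at most $\epsilon$. When $F$ is a gradient, this is the problem of making the gradient of a geodesically convex function small. The formulation also covers geodesically convex–concave saddle problems and monotone games. Examples include Fréchet means and robust covariance estimation on hyperbolic spaces and on positive definite matrices (Zhang and Sra, 2016; Jordan et al., 2022).

In learning problems, $F$ is usually an expectation over data, so each query returns an unbiased tangent vector with variance at most $\sigma^2$. In flat space, $\widetilde O(LD/\epsilon+\sigma^2/\epsilon^2)$ such queries suffice, and this is optimal up to logarithms (Foster et al., 2019; Chen and Luo, 2024).

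On a manifold, the standard approach is to take a Euclidean method and move along geodesics, as in Riemannian stochastic gradient descent (Bonnabel, 2013). If the curvature is at least $-\kappa$, the analysis typically pays powers of

$$
\zeta:=1+\sqrt\kappa D .
$$

Existing results leave both the dependence on $\epsilon$ and the dependence on $\zeta$ unresolved.

- **Slow residual rates.** Stochastic methods reach a function gap or duality gap $\Delta$ in $O(\Delta^{-2})$ calls, with curvature-dependent constants (Zhang and Sra, 2016; Jordan et al., 2022). Converting a gap into a residual requires $\Delta\asymp\epsilon^2/L$, which gives $O(\epsilon^{-4})$ calls. Even with exact evaluations, the residual guarantee of Riemannian extragradient methods is $O(\epsilon^{-2})$, again with curvature-dependent constants (Hu et al., 2024).

- **Curvature independence only under extra structure.** Cai et al. (2023) obtain a curvature-independent linear rate for strongly monotone games. Roux et al. (2025) nearly match the Euclidean gradient complexity for min-max problems with exact gradients. Neither result covers a merely monotone field observed with noise.

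This leads to the following question:

> *How many stochastic evaluations does a small residual require on a Hadamard manifold, and how much of that cost is due to curvature?*

We answer it up to one logarithmic factor for every $\kappa\in[0,\infty]$.

### 1.1 Our contributions

We introduce *anchored sliding*. The method pulls its iterates toward an anchor, and it periodically moves the anchor and doubles the pull. Between two queries, it carries the latest oracle response along its own path by parallel transport. The small steps that curvature forces then require no new queries.

With $\chi:=\min\{\zeta,LD/\epsilon\}$, the method reaches root-mean-square residual $\epsilon$ within

$$
O\!\left(\frac{LD}{\epsilon}\log(2\chi)+\frac{\sigma^2}{\epsilon^2}\Big(\chi+\log^2\frac{LD}{\epsilon}\Big)\right)
\tag{1}
$$

oracle calls.

- **Near-optimal stochastic complexity.** We prove a lower bound of $\Omega\big(\sigma^2\epsilon^{-2}(\chi+\log(LD/\epsilon))\big)$. Together with the Euclidean bound $\Omega(LD/\epsilon)$, it matches (1) within a factor $O(\log(LD/\epsilon))$.

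- **The exact curvature-free rate.** The cost of curvature grows linearly in $\zeta$ and saturates at $\zeta\asymp LD/\epsilon$. Without a curvature bound, the complexity is $\Theta(LD\sigma^2/\epsilon^3)$ once $\sigma^2/\epsilon^2\ge\log(LD/\epsilon)$. The two costs that add in flat space now multiply.

- **Optimal rate for exact oracles.** For $\sigma=0$, we sharpen (1) to $O(LD/\epsilon+\chi\log\chi)$. This is the optimal Euclidean order, with an absolute constant, whenever $\zeta\log\zeta\le LD/\epsilon$.

To our knowledge, these are the first near-optimal residual bounds for stochastic monotone problems on curved manifolds, including the special case of gradient fields.

### 1.2 Related work

**Small residuals in flat space.** Recursive regularization was introduced by Allen-Zhu (2018) and developed by Foster et al. (2019). Versions for saddle problems and monotone inclusions have a stochastic term with three logarithms (Chen and Luo, 2024; Lee and Kim, 2026). For nonexpansive maps in Hilbert space, Yang et al. (2026) obtain two logarithms. Their potential is the squared residual at a regularized root plus a scaled squared distance to that root, so stochastic errors add in squares. We use a stagewise form of this potential, and show that it passes from one root to the next without loss on every Hadamard manifold.

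**Riemannian proximal and extragradient methods.** Resolvents of monotone fields were studied by Li et al. (2009). Our correction step has the form of the hybrid proximal extragradient step (Solodov and Svaiter, 1999) and of the corrected Riemannian extragradient step (Zhang et al., 2023). Martínez-Rubio et al. (2024) and Roux et al. (2025) move curvature dependence into subproblems that need no gradient calls. Reusing one evaluation over many inner steps is the principle of gradient sliding (Lan, 2016). Our inner procedure applies these ideas to noisy fields that need not come from an objective function.

**Lower bounds in negative curvature.** Hamilton and Moitra (2021) use exponential volume growth to obstruct acceleration with noisy oracles in the hyperbolic plane. Criscitiello and Boumal (2022) treat exact oracles, and Criscitiello (2026) gives tight bounds for Lipschitz geodesically convex optimization. Our lower bound uses the same volume principle, with functions whose gradients are $O(\epsilon)$ everywhere. At $\kappa=0$, it recovers the stochastic term of Foster et al. (2019, Theorem 2).

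**Notation.** The manifold $\mathcal M$ is finite-dimensional, with distance $d$ and sectional curvatures in $[-\kappa,0]$. We allow $\kappa=\infty$, in which case any entry of a minimum that involves $\kappa$ or $\zeta$ is deleted. We write $\mathrm{Exp}_x$ for the exponential map, $\mathrm{Log}_x$ for its inverse, and $P_{x\to y}$ for parallel transport along the geodesic. The closed ball is $B(x,r)$, and $\Pi_{\mathcal B}$ is the metric projection onto a ball $\mathcal B$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ in our results are absolute.

## 2 Anchored Sliding under Monotonicity

### 2.1 The anchored sliding algorithm

Throughout, $F$ is *monotone* and *$L$-Lipschitz*: for all $x,y\in\mathcal M$,

$$
\langle F(x),\mathrm{Log}_xy\rangle+\langle F(y),\mathrm{Log}_yx\rangle\le0,
\qquad
\|F(y)-P_{x\to y}F(x)\|\le L\,d(x,y).
\tag{2}
$$

It has a zero $x^\star$ with $d(x_0,x^\star)\le D$. For real $b>0$, let $\widehat F_b(z)$ be the average of $\lceil b\rceil$ fresh oracle responses at $z$.

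Set $\eta=1/(8L)$. Given a current point $x$, an anchor $c$ and a weight $q\in(0,1/4]$, define the fields

$$
H(z):=\mathrm{Log}_zx+q\,\mathrm{Log}_zc,
\qquad
A(z):=\eta F(z)-H(z).
\tag{3}
$$

A zero of $A$ is an implicit step from $x$ for the anchored field $z\mapsto F(z)-(q/\eta)\mathrm{Log}_zc$.

**Sliding.** The procedure $\mathrm{Slide}(z,w)$ takes a point $z$ and a vector $w\in T_z\mathcal M$. Write $u=H(z)-w$, and let $u_0$ be its initial value. While $\|u\|>\|u_0\|/8$, replace $(z,w)$ by

$$
z'=\mathrm{Exp}_z(hu),\qquad w'=P_{z\to z'}w,
\tag{4}
$$

where $h$ is the largest number in $\{1/2,1/4,\dots\}$ with $\|H(z')-w'\|\le(1-h)\|u\|$. Return the final $z$. This procedure makes no oracle call.

**One update.** Given a depth $m$, a batch parameter $b$ and a ball $\mathcal B$, set $z_0=x$ and compute

$$
\begin{aligned}
z_i&=\mathrm{Slide}\big(z_{i-1},\ \eta\widehat F_{b4^{i-m}}(z_{i-1})\big),\qquad i=1,\dots,m,\\
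y&=z_m,\qquad v=H(y)-\eta\widehat F_b(y),\\
x^+&=\Pi_{\mathcal B}(\mathrm{Exp}_yv).
\end{aligned}
\tag{5}
$$

**Stages.** Set $c_0=x_0$. Stage $k=1,\dots,J$ starts at $c_{k-1}$ and performs $n_k$ updates with anchor $c_{k-1}$, weight $q_k$, depth $m_k$ and ball $\mathcal B_k$. Its $t$-th update uses the batch parameter $b_k(1-q_k/8)^{n_k-t}$. The last iterate of the stage is $c_k$, and the method outputs $c_J$.

### 2.2 Oracle model, schedule and guarantees

**Oracle model.** A query at $z$ returns $F(z)+\xi\in T_z\mathcal M$. Conditionally on the history $\mathcal F$ before the call,

$$
\mathbb E[\xi\mid\mathcal F]=0,\qquad \mathbb E[\|\xi\|^2\mid\mathcal F]\le\sigma^2 .
\tag{6}
$$

We count oracle calls. The manifold is known to the algorithm.

**Schedule.** The schedule has two parameters: $K=2^J$ with an integer $J\ge1$, and a real number $N>0$. For $1\le k\le J$, set

$$
\begin{gathered}
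q_k=\frac{2^{k-2}}{K},\qquad n_k=\frac{2k}{q_k},\qquad b_k=q_kN\Big(\frac1J+2^{-k/2}\Big),\\
m_k=4+k+\big\lceil\log_2\min\{\zeta,K\}\big\rceil,\qquad \mathcal B_k=B(x_0,2kD).
\end{gathered}
\tag{7}
$$

The term $1/J$ in $b_k$ spreads samples evenly over the stages. The term $2^{-k/2}$ adds samples to the early stages, where the pull is weak and noise can drive the iterates outward.

The *unprojected variant* omits the projections and replaces $\min\{\zeta,K\}$ by $K$. Its only inputs are $x_0$, $L$, $K$ and $N$.

The next lemma, proved in Appendix A.2, shows that one slide contracts $\|A\|$ by a constant factor regardless of curvature.

**Lemma 1 (Properties of sliding and of the schedule).**

(a) *The procedure $\mathrm{Slide}(z,w)$ terminates. If $\kappa<\infty$, it uses $O(\Lambda\log\Lambda)$ evaluations of $\mathrm{Exp}$, $\mathrm{Log}$ and $P$, where $\Lambda=2+\sqrt\kappa\,\big(d(z,x)+q\,d(z,c)+2\|u_0\|\big)$.*

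(b) *Its output $\bar z$ satisfies*

$$
\|A(\bar z)\|\le\tfrac14\|A(z)\|+\tfrac54\|w-\eta F(z)\| .
$$

(c) *Under (7), the method makes $O\big(N+K\log(2\min\{\zeta,K\})\big)$ oracle calls. The unprojected variant makes $O(N+K\log K)$.*

**Convergence analysis.** Our main result separates the effects of initialization, noise and curvature.

**Theorem 1 (Residual of anchored sliding).** *Assume (2) and (6). There is an absolute constant $C\ge1$ such that, under the schedule (7),*

$$
\big(\mathbb E\|F(c_J)\|^2\big)^{1/2}
\le C\left\{\frac{LD}{K}+\frac{\sigma\log K}{\sqrt N}
+\min\Big(\frac{\sqrt\kappa\,\sigma^2K}{LN},\ \sigma\sqrt{\frac KN}\Big)\right\}.
\tag{8}
$$

*The unprojected variant satisfies (8) with $d(x_0,x^\star)$ in place of $D$.*

Appendix A.3 contains the proof. To obtain (1) for $\epsilon\le LD/2$, let $K$ be the smallest power of two with $K\ge3CLD/\epsilon$. Then take

$$
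N=1+C'\frac{\sigma^2}{\epsilon^2}\Big(\log^2K+\min\Big\{\frac{\sqrt\kappa\,\epsilon K}{L},K\Big\}\Big),\qquad C'=9C^2.
\tag{9}
$$

Each of the three terms in (8) contributes at most $\epsilon/3$. Since $\epsilon K/L=O(D)$, Lemma 1(c) gives (1).

**Near-optimality of the stochastic complexity.** The curvature term in (1) cannot be improved.

**Theorem 2 (Lower bound).** *Let $L,D,\sigma>0$, $\kappa\in[0,\infty]$ and $0<\epsilon\le LD/80$. There is a two-dimensional Hadamard manifold with curvature in $[-\kappa,0]$ on which the following holds. Suppose a possibly randomized algorithm makes $T$ calls and guarantees $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon^2$ for every geodesically convex $L$-smooth $f$ with a minimizer in $B(x_0,D)$, and for every oracle for $\nabla f$ satisfying (6). Then*

$$
T\ge\frac{\sigma^2}{4\epsilon^2}\left(\frac14\min\Big\{\sqrt\kappa D,\frac{LD}{4\epsilon}\Big\}+\log\frac{LD}{40\epsilon}\right)
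=\Omega\!\left(\frac{\sigma^2}{\epsilon^2}\Big(\chi+\log\frac{LD}\epsilon\Big)\right).
\tag{10}
$$

The proof is given in Appendix B. For $0<\kappa<\infty$ and $\epsilon\le L/(4\sqrt\kappa)$, the hard manifold is the hyperbolic plane of curvature $-\kappa$. For $\kappa=\infty$, its curvature depends on $\epsilon$.

The term $LD/\epsilon$ is already necessary in flat space. For every deterministic method making $T$ queries in sufficiently high dimension, Park and Ryu (2022, Theorem 4.6) construct a nonexpansive map $S$ on which the output has fixed-point residual at least $2\|x_0-x^\star\|/(T+1)$. The field $F=\frac L2(I-S)$ satisfies (2), which gives the bound $\Omega(LD/\epsilon)$.

Hence (1) is optimal within $O(\log(LD/\epsilon))$ among methods that, like ours, are deterministic functions of the oracle responses. Its stochastic term is optimal up to a constant, even among randomized methods, whenever $\chi\ge\log^2(LD/\epsilon)$. In particular, for $\kappa=\infty$ and $\sigma^2/\epsilon^2\ge\log(LD/\epsilon)$, both (1) and (10) have order $LD\sigma^2/\epsilon^3$.

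**Exact oracles.** Without noise, the logarithm in the first term of (1) can be moved into an additive term. The proof is in Appendix C.

**Proposition 1 (Exact evaluations).** *If $\sigma=0$ and $\epsilon\le LD/2$, a point with $\|F(x)\|\le\epsilon$ can be found with $O(LD/\epsilon+\chi\log\chi)$ evaluations.*

**Strongly monotone fields.** Call $F$ *$\alpha$-strongly monotone* if the first inequality in (2) holds with right-hand side $-\alpha\,d(x,y)^2$. Restarting the method gives the following bound, proved in Appendix A.4.

**Corollary 1.** *If $F$ is $\alpha$-strongly monotone and $\epsilon\le\alpha D/2$, then root-mean-square residual $\epsilon$ is reached within*

$$
O\!\left(\frac L\alpha\log\frac{2L}\alpha\,\log\frac{\alpha D}\epsilon
+\frac{\sigma^2}{\epsilon^2}\Big(\log^2\frac{2L}\alpha+\frac{\min\{\sqrt\kappa\,\epsilon,L\}}{\alpha}\Big)\right)
$$

*oracle calls.*

For $\sigma=0$, this bound is independent of curvature and nearly linear in $L/\alpha$. The curvature-independent rate of Cai et al. (2023) is quadratic in $L/\alpha$.

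## 3 Conclusion

On Hadamard manifolds, curvature changes the worst-case number of exact evaluations needed for a small residual by at most a logarithm. With noise, it adds a term of order $\sigma^2\epsilon^{-2}\min\{\sqrt\kappa D,LD/\epsilon\}$, and no algorithm can avoid this term.

Some questions are not resolved here. Our upper and lower bounds differ by a logarithm in part of the parameter range. For gradient fields, our stochastic term is near-optimal, but we do not claim this for the term $LD/\epsilon$, which acceleration may reduce. Finally, the geometric work in Lemma 1(a) does depend on curvature, and we do not know whether that is necessary.

## Appendix A: Proofs for anchored sliding

### A.1 Auxiliary lemmas

We use the following standard facts about Hadamard manifolds (Bridson and Haefliger, 1999; Petersen, 2016). Balls are compact and geodesically convex, and projections onto them are nonexpansive. The map $\mathrm{Log}_y$ is 1-Lipschitz; equivalently,

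$$
2\langle\mathrm{Log}_yx,\mathrm{Log}_yp\rangle\ge d(x,y)^2+d(y,p)^2-d(x,p)^2 .
\tag{11}
$$

The function $\frac12d(\cdot,c)^2$ is smooth, its gradient at $z$ is $-\mathrm{Log}_zc$, and

$$
I\preceq\mathrm{Hess}_z\,\tfrac12d(\cdot,c)^2\preceq\big(1+\sqrt\kappa\,d(z,c)\big)I .
\tag{12}
$$

The next three lemmas are proved in Appendix A.5.

**Lemma 2 (Distance after a step).** *Let $\omega(t):=\min\{\sqrt\kappa\,t^2,4t\}$. For all $y,p\in\mathcal M$ and $v\in T_y\mathcal M$,*

$$
d(\mathrm{Exp}_yv,p)^2\le d(y,p)^2-2\langle v,\mathrm{Log}_yp\rangle+\|v\|^2+d(y,p)\,\omega(\|v\|).
$$

**Lemma 3 (Regularized roots).** *For $\mu>0$ and $c\in\mathcal M$, the field $G(z)=F(z)-\mu\,\mathrm{Log}_zc$ is $\mu$-strongly monotone. It has a unique zero $p=p_\mu(c)$, which is continuous in $c$. For every $z\in\mathcal M$,*

$$
\langle G(z),\mathrm{Log}_zp\rangle\le-\mu\,d(z,p)^2,
\tag{13}
$$

$$
\|F(p)\|^2+\big(\mu\,d(p,z)-\|F(z)\|\big)^2\le\|F(z)\|^2+\mu^2d(c,z)^2 .
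\tag{14}
$$

*In particular, $d(p,c)^2+d(p,x^\star)^2\le d(c,x^\star)^2$.*

To measure the error caused by a batch parameter $b$, define

$$
W(b):=\min\Big\{\frac{\sqrt\kappa\,\sigma^2}{Lb},\frac{\sigma}{\sqrt b}\Big\},
\qquad
V_q(b):=\frac{720\,q\sigma^2}{b}+48^2\,W(b)^2 .
\tag{15}
$$

**Lemma 4 (One-update estimate).** *Consider the update (5), with $\mu=q/\eta$, $p=p_\mu(c)$ and $\theta=4^{-m}$. Suppose that $p\in\mathcal B$ or that the projection is omitted. Suppose also that*

$$
\theta\le2^{-8},\qquad \theta^2\min\{\sqrt\kappa\,d(x,p),\,1/q\}\le2^{-16}.
\tag{16}
$$

*Then, conditionally on the history before the update,*

$$
\mu^2\,\mathbb E\,d(x^+,p)^2\le\Big(1-\frac q2\Big)\mu^2d(x,p)^2+q\big(19\,\theta\|F(p)\|^2+V_q(b)\big).
\tag{17}
$$

### A.2 Proof of Lemma 1

**Step 1: termination.** An accepted move from mismatch $u$ to mismatch $u'$ has length $h\|u\|\le\|u\|-\|u'\|$. The whole path therefore has length at most $\|u_0\|$. A trial move has length at most $\|u\|/2$, so all trial segments also lie in the ball of radius $\|u_0\|$ about the starting point.

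We have $H=-\nabla\phi$, where $\phi=\frac12d(\cdot,x)^2+\frac q2d(\cdot,c)^2$. Let $\Lambda_0\ge1$ be the largest eigenvalue of $\mathrm{Hess}\,\phi$ on that ball. It is finite by compactness. When $\kappa<\infty$, (12) gives $\Lambda_0\le\Lambda$.

Integrating along a trial segment gives

$$
P_{z'\to z}\big(H(z')-w'\big)=(I-hQ)u,
$$

where $Q$ is the average of the Hessians on the segment, transported to $z$. The operator $Q$ is symmetric and satisfies $I\preceq Q\preceq\Lambda_0I$. Hence every trial with $h\le1/\Lambda_0$ is accepted.

The accepted value is thus at least $1/(2\Lambda_0)$, and it is found within $1+\log_2\Lambda_0$ trials. There are at most $\lceil2\Lambda_0\log8\rceil$ moves. This proves (a).

**Step 2: contraction.** Let $e=\|w-\eta F(z)\|$ at the start, so that $\|u_0\|\le\|A(z)\|+e$. Let $\bar w$ be the final transported vector. Parallel transport is an isometry, so applying (2) on each segment of the path gives

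$$
\|\bar w-\eta F(\bar z)\|\le e+\eta L\|u_0\|=e+\tfrac18\|u_0\| .
$$

The stopping rule gives $\|H(\bar z)-\bar w\|\le\|u_0\|/8$. Therefore $\|A(\bar z)\|\le e+\|u_0\|/4$, which proves (b).

**Step 3: oracle calls.** One update makes at most $m+1+\frac73b$ calls. The batch parameters of stage $k$ sum to at most $8b_k/q_k$. Since $n_k=8Kk2^{-k}$, the total number of calls is at most

$$
8K\sum_{k=1}^Jk2^{-k}\big(k+6+\log_2\min\{\zeta,K\}\big)+\frac{56}{3}N\sum_{k=1}^J\Big(\frac1J+2^{-k/2}\Big).
$$

For the unprojected variant, replace $\min\{\zeta,K\}$ by $K$. This proves (c). ∎

### A.3 Proof of Theorem 1

**Step 1: reduction to a potential.** Put $\mu_k=2^{k+1}L/K$ for $1\le k\le J+1$, so that $\mu_k=q_k/\eta$ for $k\le J$. Let $p_0=x^\star$ and $p_k=p_{\mu_k}(c_{k-1})$. By Lemma 3, $p_k$ is measurable with respect to the history before stage $k$. Define the following stagewise form of the potential of Yang et al. (2026):

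$$
\Psi_k:=\|F(p_k)\|^2+\mu_{k+1}^2\,d(c_k,p_k)^2,\qquad 0\le k\le J .
$$

Since $\mu_1=4L/K$ and $\mu_{J+1}\ge L$, the definition and the Lipschitz bound give

$$
\Psi_0=\frac{16L^2d(x_0,x^\star)^2}{K^2},\qquad \|F(c_J)\|^2\le2\Psi_J .
\tag{18}
$$

Applying (14) with $c=c_{k-1}$ and $z=p_{k-1}$ gives

$$
\|F(p_k)\|^2\le\Psi_{k-1}.
\tag{19}
$$

**Step 2: the hypotheses of Lemma 4.** In the projected method, $d(c_{k-1},x_0)\le2(k-1)D$. Lemma 3 then gives

$$
d(p_k,x_0)\le d(p_k,x^\star)+D\le d(c_{k-1},x^\star)+D\le2kD .
$$

Thus $p_k\in\mathcal B_k$, and every iterate $x$ of stage $k$ satisfies $d(x,p_k)\le4kD$. Also $1/q_k\le2K$. The minimum in (16) is therefore at most $4k\min\{\zeta,K\}$. On the other hand,

$$
\theta_k:=4^{-m_k}\le2^{-8}\,4^{-k}\min\{\zeta,K\}^{-2},
$$

so (16) holds. In the unprojected variant, the minimum is at most $2K$ and $\theta_k\le2^{-8}4^{-k}K^{-2}$, so (16) holds again.

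**Step 3: one stage.** Condition on the history before stage $k$, and write $q=q_k$. By (15), $V_q(\lambda b)\le\lambda^{-2}V_q(b)$ for $0<\lambda\le1$. Moreover,

$$
(1-q/2)(1-q/8)^{-2}\le1-q/4 .
$$

The stage starts from $\mu_k\,d(c_{k-1},p_k)=\|F(p_k)\|$. Unrolling (17) over its $n_k$ updates yields

$$
\begin{aligned}
\mu_k^2\,\mathbb E\,d(c_k,p_k)^2
&\le\big(e^{-qn_k/2}+38\theta_k\big)\|F(p_k)\|^2+qV_q(b_k)\sum_{j\ge0}(1-q/4)^j\\
&=\big(e^{-k}+38\theta_k\big)\|F(p_k)\|^2+4V_q(b_k).
\end{aligned}
$$

We now use $\mu_{k+1}=2\mu_k$, the bound $152\,\theta_k\le e^{-k}$, and (19). Taking full expectations,

$$
\mathbb E\Psi_k\le(1+5e^{-k})\,\mathbb E\Psi_{k-1}+16V_{q_k}(b_k).
$$

Since $\prod_{k\ge1}(1+5e^{-k})\le e^3$, it follows that

$$
\mathbb E\Psi_J\le e^3\Big(\Psi_0+16\sum_{k=1}^JV_{q_k}(b_k)\Big).
\tag{20}
$$

**Step 4: summing the errors.** The inequality $b_k\ge q_kN/J$ gives

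$$
\sum_{k=1}^J\frac{q_k\sigma^2}{b_k}\le\frac{J^2\sigma^2}{N}.
$$

We also have $b_k\ge2^{k/2}N/(4K)$, and $W(\lambda b)^2\le W(b)^2/\lambda$ for $\lambda\ge1$. Hence

$$
\sum_{k=1}^JW(b_k)^2\le W\Big(\frac N{4K}\Big)^2\sum_{k\ge1}2^{-k/2}\le40\,W\Big(\frac NK\Big)^2 .
$$

The quantity $W(N/K)$ is the minimum in (8). Substituting these two bounds into (20), and using (18) and $J=\log_2K$, proves the theorem. ∎

### A.4 Proof of Corollary 1

Strong monotonicity gives $\alpha\le L$ and $\alpha\,d(x,x^\star)\le\|F(x)\|$. Let $K$ be the smallest power of two with $K\ge4CL/\alpha$. Put $n=\lceil\log_2(\alpha D/\epsilon)\rceil$ and $\epsilon_i=2^{n-i}\epsilon$.

For $i=1,\dots,n$, let $x_i$ be the output of the unprojected variant started at $x_{i-1}$. Choose its parameter $N_i$ by (9), with $\epsilon_i/2$ in place of $\epsilon$. Applying Theorem 1 conditionally and then Minkowski's inequality,

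$$
\big(\mathbb E\|F(x_i)\|^2\big)^{1/2}\le\frac\alpha4\big(\mathbb E\,d(x_{i-1},x^\star)^2\big)^{1/2}+\frac{\epsilon_i}2 .
$$

Since $\alpha D\le\epsilon_0$, induction shows that the left-hand side is at most $\epsilon_{i-1}/4+\epsilon_i/2=\epsilon_i$.

The numbers $N_i-1$ at least double with $i$. By Lemma 1(c), the total cost is $O(N_n+nK\log K)$. Substituting $K=O(L/\alpha)$ gives the stated bound. ∎

### A.5 Proofs of the auxiliary lemmas

#### A.5.1 Proof of Lemma 2

Let $r=d(y,p)$. For finite $\kappa$, the triangle comparison of Zhang and Sra (2016, Lemma 5) states that

$$
d(\mathrm{Exp}_yv,p)^2\le r^2-2\langle v,\mathrm{Log}_yp\rangle+\frac{\sqrt\kappa\,r}{\tanh(\sqrt\kappa\,r)}\|v\|^2 ,
$$

where the ratio is read as $1$ at zero. Since $t/\tanh t\le1+t$, this gives the claim for the first entry of $\omega$.

For the second entry, combine $d(\mathrm{Exp}_yv,p)^2\le(r+\|v\|)^2$ with $\langle v,\mathrm{Log}_yp\rangle\le r\|v\|$. ∎

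#### A.5.2 Proof of Lemma 3

Adding two instances of (11) gives

$$
\langle\mathrm{Log}_yc,\mathrm{Log}_yz\rangle+\langle\mathrm{Log}_zc,\mathrm{Log}_zy\rangle\ge d(y,z)^2 .
$$

Together with (2), this shows that $G$ is $\mu$-strongly monotone.

On a sphere $d(z,c)=\rho>\|F(c)\|/\mu$, monotonicity gives

$$
\langle G(z),-\mathrm{Log}_zc\rangle\ge\mu\rho^2-\|F(c)\|\rho>0 .
$$

Thus $G$ points outward on the boundary of $B(c,\rho)$, which is diffeomorphic to a Euclidean ball. By Brouwer's theorem, $G$ has a zero $p$.

Strong monotonicity gives uniqueness and (13), and hence $\mu\,d(z,p)\le\|G(z)\|$. Applying this at $z=p_\mu(c')$ yields

$$
d(z,p)\le\|\mathrm{Log}_zc'-\mathrm{Log}_zc\|\le d(c,c'),
$$

which proves continuity.

For (14), use $F(p)=\mu\,\mathrm{Log}_pc$ and (11), followed by monotonicity:

$$
\|F(p)\|^2+\mu^2d(p,z)^2-\mu^2d(c,z)^2
\le2\mu\langle F(p),\mathrm{Log}_pz\rangle
\le2\mu\|F(z)\|\,d(p,z).
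$$

Completing the square gives (14). The last claim is the case $z=x^\star$. ∎

#### A.5.3 Proof of Lemma 4

All expectations are conditional on the history before the update. Let $G$ be as in Lemma 3, so that $A(z)=\eta G(z)-\mathrm{Log}_zx$. Write

$$
r=d(x,p),\quad \ell=d(c,p),\quad \tau=\frac{\eta\sigma}{\sqrt b},\quad
s=\big(\mathbb E\,d(x,y)^2\big)^{1/2},\quad \nu=\big(\mathbb E\|v\|^2\big)^{1/2}.
$$

**Step 1: the size of the correction.** By (6), the vector passed to the $i$-th slide has root-mean-square error at most $2^{m-i}\tau$. Lemma 1(b) and Minkowski's inequality give

$$
\big(\mathbb E\|A(y)\|^2\big)^{1/2}\le\theta\|A(x)\|+\frac54\sum_{i=1}^m4^{i-m}2^{m-i}\tau\le\theta\|A(x)\|+\frac52\tau .
$$

The last batch adds at most $\tau$, so

$$
\nu\le\theta\|A(x)\|+\tfrac72\tau<\infty .
\tag{21}
$$

Each slide has length at most its initial mismatch, which is square-integrable, so $s<\infty$ as well. Given everything before the last batch, $v$ has mean $-A(y)$. Hence $\mathbb E\|A(y)\|^2\le\nu^2$.

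Next, (2) and (3) give

$$
\begin{aligned}
\|A(x)\|&\le\eta\|F(y)\|+\tfrac18d(x,y)+q\,d(x,c),\\
\eta\|F(y)\|&\le\|A(y)\|+(1+q)\,d(x,y)+q\,d(x,c).
\end{aligned}
$$

Combining these, using $d(x,c)\le r+\ell$, and taking expectations yields $\|A(x)\|\le\nu+2s+2q(r+\ell)$. We substitute this into (21) and use $\theta\le1/8$ to obtain

$$
\nu\le3\theta s+3\theta q(r+\ell)+4\tau\le\max\{9\theta s,\ 9\theta q(r+\ell),\ 12\tau\}.
\tag{22}
$$

**Step 2: a distance recursion.** By (13) and (11),

$$
d(y,p)^2+2\langle A(y),\mathrm{Log}_yp\rangle\le r^2-d(x,y)^2-2q\,d(y,p)^2 .
\tag{23}
$$

We also need to bound the factor $d(y,p)$ in the last term of Lemma 2. By (13) and $\|\mathrm{Log}_yx-\mathrm{Log}_yp\|\le r$,

$$
-\|A(y)\|\,d(y,p)\le\langle A(y),\mathrm{Log}_yp\rangle\le-\langle\mathrm{Log}_yx,\mathrm{Log}_yp\rangle\le r\,d(y,p)-d(y,p)^2 .
$$

Thus $d(y,p)\le r+\|A(y)\|$. Bounding each entry of $\omega$ separately gives $\mathbb E\,\omega(\|v\|)\le\omega(\nu)$. By Cauchy–Schwarz,

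$$
\mathbb E\big[d(y,p)\,\omega(\|v\|)\big]\le r\,\omega(\nu)+4\,\mathbb E\big[\|A(y)\|\,\|v\|\big]\le r\,\omega(\nu)+4\nu^2 .
$$

The projection does not increase the distance to $p$. Put $\mathcal E(t):=5t^2+r\,\omega(t)$. Lemma 2, the conditional mean of $v$, and (23) give

$$
\mathbb E\,d(x^+,p)^2\le r^2-s^2-2q\,\mathbb E\,d(y,p)^2+\mathcal E(\nu).
$$

Since $r^2\le2s^2+2\,\mathbb E\,d(y,p)^2$ and $q\le1/4$, we conclude that

$$
\mathbb E\,d(x^+,p)^2\le(1-q)r^2-\tfrac12s^2+\mathcal E(\nu).
\tag{24}
$$

**Step 3: absorbing the error.** The function $\mathcal E$ is nonnegative and increasing. Hence $\mathcal E(\nu)$ is at most the sum of its values at the three entries of the maximum in (22).

For the first entry,

$$
\mathcal E(9\theta s)=405\,\theta^2s^2+\min\{81\,\theta^2\sqrt\kappa\,rs^2,\ 36\,\theta rs\},
$$

and the first summand is at most $s^2/4$. If $\theta^2\sqrt\kappa\,r\le2^{-16}$, the minimum is also at most $s^2/4$. Otherwise, (16) gives $\theta^2\le2^{-16}q$, and then

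$$
36\,\theta rs\le\tfrac14s^2+1296\,\theta^2r^2\le\tfrac14s^2+\tfrac1{32}qr^2 .
$$

In both cases, $\mathcal E(9\theta s)\le\frac12s^2+\frac1{32}qr^2$.

For the second entry, we use $\omega(t)\le4t$, $810\,\theta q\le1$ and $55\,\theta\le7/32$:

$$
\mathcal E\big(9\theta q(r+\ell)\big)\le\theta q(r^2+\ell^2)+36\,\theta q\,r(r+\ell)\le\tfrac7{32}qr^2+19\,\theta q\ell^2 .
$$

For the third entry, Young's inequality gives

$$
\mathcal E(12\tau)\le720\,\tau^2+\tfrac14qr^2+\frac{\omega(12\tau)^2}{q}.
$$

Adding the three bounds in (24) yields

$$
\mathbb E\,d(x^+,p)^2\le\Big(1-\frac q2\Big)r^2+19\,\theta q\ell^2+720\,\tau^2+\frac{\omega(12\tau)^2}{q}.
$$

Finally, multiply by $\mu^2=q^2/\eta^2$. Since $\mu\ell=\|F(p)\|$ and $\omega(12\tau)\le48\,\eta W(b)$, this gives (17). ∎

## Appendix B: Proof of Theorem 2

**Step 1: the hard functions.** Let $\delta=4\epsilon/L$ and $\lambda=\min\{\sqrt\kappa,1/\delta\}$. Let $\mathcal M$ be the plane of constant curvature $-\lambda^2$. For $\lambda=0$, read the formulas below as limits. For $p\in B(x_0,D)$, define

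$$
f_p(x)=\varphi\big(d(x,p)\big),\qquad \varphi(r)=2\epsilon\sqrt{r^2+\delta^2}.
$$

This function is smooth and is minimized at $p$. At distance $r>0$ from $p$, its Hessian has the two eigenvalues

$$
0\le\varphi''(r)\le\frac{2\epsilon}\delta,
\qquad
0\le\varphi'(r)\,\lambda\coth(\lambda r)\le\varphi'(r)\Big(\frac1r+\lambda\Big)\le\frac{4\epsilon}\delta=L .
$$

Hence $f_p$ is geodesically convex and $L$-smooth. Its gradient has norm at most $2\epsilon$ everywhere, and at least $\sqrt2\,\epsilon$ wherever $d(x,p)\ge\delta$.

**Step 2: a packing.** Let $\mathcal P$ be a maximal subset of $B(x_0,D)$ with pairwise distances at least $2\delta$. The balls of radius $2\delta$ about its points cover $B(x_0,D)$. A disc of radius $\rho$ has area $4\pi\lambda^{-2}\sinh^2(\lambda\rho/2)$.

We have $\sinh t\ge\frac t2e^{t/2}$ for $t\ge0$, and $\sinh t\le\frac54t$ for $0\le t\le1$. Comparing areas therefore gives

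$$
\sqrt{|\mathcal P|}\ge\frac{\sinh(\lambda D/2)}{\sinh(\lambda\delta)}\ge\frac{D}{5\delta}e^{\lambda D/4}=\frac{LD}{20\epsilon}e^{\lambda D/4}.
\tag{25}
$$

**Step 3: the information bound.** Draw $p$ uniformly from $\mathcal P$. The oracle adds to $\nabla f_p$ a fresh Gaussian tangent vector with covariance $\frac{\sigma^2}{2}I$, which satisfies (6).

Let $\mathbb P_p$ be the law of the transcript, including the algorithm's random seed. Let $\mathbb Q$ be its law when the oracle returns only the noise. At a query point $x$, the two response laws have KL divergence $\|\nabla f_p(x)\|^2/\sigma^2$. By the chain rule, the mutual information $\mathcal I$ between $p$ and the transcript satisfies

$$
\mathcal I\le\max_{p\in\mathcal P}\mathrm{KL}(\mathbb P_p\,\|\,\mathbb Q)\le\frac{4T\epsilon^2}{\sigma^2}.
$$

By the assumed guarantee and Markov's inequality, $d(\hat x,p)<\delta$ with probability at least $1/2$. On this event, $p$ is the unique point of $\mathcal P$ nearest to $\hat x$. Fano's inequality and (25) give

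$$
\mathcal I\ge\tfrac12\log|\mathcal P|-\log2\ge\frac{\lambda D}4+\log\frac{LD}{40\epsilon}.
$$

Combining the two bounds on $\mathcal I$ proves (10). ∎

## Appendix C: Proof of Proposition 1

If $\zeta>LD/\epsilon$, the claim is (1) with $\sigma=0$. Assume therefore that $\chi=\zeta\le LD/\epsilon$. We apply the corrected extragradient step of Zhang et al. (2023) to the fields

$$
G_j(z)=F(z)-\mu_j\,\mathrm{Log}_zx_0,\qquad \mu_j=2^{-j}L,\qquad j=0,1,\dots
$$

As in Gorbunov et al. (2022) and Hu et al. (2024), we track the norm of the field. Lemma 3 gives

$$
d(z,x_0)\le D+\|G_j(z)\|/\mu_j .
\tag{26}
$$

**Step 1: one step contracts the residual.** By (12), $G_j$ is $(L+6\mu_j\zeta)$-Lipschitz on $B(x_0,6D)$. Put

$$
\eta_j=\frac1{8(L+6\mu_j\zeta)},\qquad g=\eta_jG_j .
$$

From a point $x$ with $\|G_j(x)\|\le4\mu_jD$, compute

$$
y=\mathrm{Exp}_x\big(-g(x)\big),\qquad v=\mathrm{Log}_yx-g(y),\qquad x^+=\mathrm{Exp}_yv .
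$$

Let $\rho=\frac98\|g(x)\|$. Then $\rho\le D/(8\zeta)$, so $\sqrt\kappa\,\rho\le1/8$. By (26), $B(x,\rho)\subseteq B(x_0,6D)$, where $g$ is $\frac18$-Lipschitz. Since $\mathrm{Log}_yx=P_{x\to y}\,g(x)$, we get $\|v\|\le\frac18\|g(x)\|$. Consequently, $y,x^+\in B(x,\rho)$ and $d(x,x^+)\ge\frac78\|g(x)\|$.

The field $z\mapsto g(z)-\mathrm{Log}_zx$ equals $-v$ at $y$. On $B(x,\rho)$, the covariant derivative of $z\mapsto-\mathrm{Log}_zx$ is within $1/8$ of the identity, by (12). Following the geodesic from $y$ to $x^+$ therefore gives

$$
\|g(x^+)-\mathrm{Log}_{x^+}x\|\le\tfrac18\|v\|+\tfrac18\|v\|=\tfrac14\|v\| .
$$

By Rauch's comparison theorem, $\mathrm{Exp}_x$ is Lipschitz on the tangent ball of radius $\rho$, with constant $\sinh(\sqrt\kappa\rho)/(\sqrt\kappa\rho)\le2$. Hence

$$
\|g(x)+\mathrm{Log}_xx^+\|=\|\mathrm{Log}_xx^+-\mathrm{Log}_xy\|\ge\tfrac12\|v\| .
$$

Now expand the strong monotonicity inequality for the pair $x,x^+$ into squares:

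$$
\|g(x^+)\|^2\le\|g(x)\|^2+\|g(x^+)-\mathrm{Log}_{x^+}x\|^2-\|g(x)+\mathrm{Log}_xx^+\|^2-2\eta_j\mu_j\,d(x,x^+)^2 .
$$

The two middle terms have a nonpositive sum, and $2\,d(x,x^+)^2\ge\|g(x)\|^2$. Thus

$$
\|G_j(x^+)\|^2\le(1-\eta_j\mu_j)\|G_j(x)\|^2 .
\tag{27}
$$

**Step 2: decreasing the regularization.** Initially, $\|G_0(x_0)\|\le LD=\mu_0D$. Suppose that $\|G_{j-1}(x)\|\le\mu_{j-1}D$. Then (26) gives $d(x,x_0)\le2D$, so $\|G_j(x)\|\le4\mu_jD$. By (27), a further

$$
\big\lceil3/(\eta_j\mu_j)\big\rceil=O(2^j+\zeta)
$$

steps restore $\|G_j(x)\|\le\mu_jD$. At that point, (26) gives $\|F(x)\|\le3\mu_jD$.

Stop at $j=\lceil\log_2(3LD/\epsilon)\rceil$. Each step uses two evaluations, so the total is $O\big(LD/\epsilon+\zeta\log(LD/\epsilon)\big)$. The inequality $\zeta\log(LD/\epsilon)\le\zeta\log\zeta+LD/\epsilon$ completes the proof. ∎
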